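# Tight Bounds for the Bit-Length of Weights in Piecewise Linear Neural Nets of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per weight a feedforward neural net with a fixed number of gates needs in order to compute every boolean function of $n$ inputs that it can compute with real weights. The activation function may be any continuous, non-affine, piecewise linear function with rational parameters. Let $\beta$ be the sum of (fan-out $-\,1$) over the hidden gates. Maass proved that $O(n\log n)$ bits suffice if $\beta=0$. We show that $O(n^{\beta+1}\log n)$ bits always suffice. We prove a matching lower bound for fully connected layered nets with at least five gates in each hidden layer, and for nets in which every gate reads the inputs and at least two hidden gates feed only the output gate.

It follows that no bound polynomial in the number of weights holds for all nets of depth 3 and fan-out 2. For ReLU nets with a fixed number $s\ge3$ of gates and unrestricted wiring, $\Theta(n^{(s-1)(s-2)/2}\log n)$ bits are necessary and sufficient.

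**Keywords:** neural networks, threshold circuits, size of weights, fan-out, lower bounds

## 1 Introduction

A neural net with $n$ boolean inputs computes only finitely many boolean functions as its real weights vary. We study the precision that is needed to obtain all of them, when the gates and the wiring between them are fixed and $n$ grows.

For a single threshold gate the answer is $\Theta(n\log n)$ bits per weight. The upper bound is due to Muroga et al. [Mu] and the lower bound to Håstad [Has]; see also Alon and Vũ [AV]. Podolskii [P] showed that a threshold gate of fixed order $d$ needs $\Theta(n^d\log n)$ bits. Such a gate has $\Theta(n^d)$ weights, so in both cases the answer is $\Theta(w\log w)$ in terms of the number $w$ of weights.

Analog gates pass real numbers to each other and cannot be treated one at a time. Maass [M, Theorem 2.1] nevertheless extended the upper bound to nets with piecewise linear activation functions, provided that *every gate has fan-out at most 1*. He rescales the gates until all weights between them lie in $\{-1,0,1\}$, after which the conditions on the remaining parameters are linear. For a fixed number of gates this gives $O(n\log n)$ bits. Nets with larger fan-out are handled in [M], and later by Vardi and Shamir [VS], by duplicating gates. This produces short weights for a different net, and leaves open what the given net needs.

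Large precision is known to be necessary in some related problems. Fitting real-valued data by a neural net is complete for the existential theory of the reals and can require irrational weights [AKM], [BHJMW]. The nets in those constructions have several outputs and grow with the instance. Point configurations with a prescribed order type can require exponentially many bits [GPS]. On the side of upper bounds, Li, Reichman, Williams and Wu [LRWW] use real algebraic geometry to bound the magnitude of the weights in sigmoid nets of depth 2. To our knowledge, no lower bound above $n\log n$ bits was known for a piecewise linear net with a fixed number of gates.

We show that, for two broad classes of nets, *each unit of fan-out beyond the first multiplies the required bit-length by $n$*. The answer is
$$\Theta(n^{\beta+1}\log n),\qquad \beta=\sum_{g\text{ hidden}}(\text{fan-out}(g)-1),$$
although these nets have only $O(n)$ weights. The classes are given in Definition 1.3. For example, four gates that are wired as a diamond and all read the inputs need $\Theta(n^2\log n)$ bits. The usual layered net with two hidden layers of five gates needs $\Theta(n^{21}\log n)$ bits.

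Section 2 proves the upper bound, for every wiring. It applies Maass' rescaling to a spanning tree and treats the $\beta$ remaining weights with an estimate from [JPT]. Section 3 contains the main result, the lower bound. There we show that these $\beta$ weights can be read off from the directions of the facets of the decision surface. We then use each of them to raise a large number to the power $\Omega(n)$. Section 4 draws the consequences.

Several ingredients of the lower bound have precedents. Forcing large numbers by repeated multiplication goes back at least to [GPS]. Recovering weights from the places where two gates switch simultaneously is the idea of Rolnick and Kording [RK], who have access to real-valued outputs. Lemma 3.4 uses the classical construction of neighborly polytopes [G].

**Definition 1.1** *An architecture $G$ is a finite acyclic directed graph with a unique sink $o$, together with a set of nodes that are called reading. The nodes are called gates, $o$ is the output gate, and the others are hidden. The net $G_n$ has inputs $x_1,\dots,x_n$, which are wired to all reading gates. Gate $h$ receives*
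$$I_h=b_h+\sum_{j=1}^n w_{hj}x_j+\sum_{g\to h}c_{gh}\,\gamma(I_g),$$
*where the middle sum is present only if $h$ is reading. The net outputs 1 if $I_o\ge0$, and 0 otherwise. Its parameters are the biases $b_h$, the input weights $w_{hj}$ and the internal weights $c_{gh}$.*

Throughout, the activation function $\gamma$ is continuous and not affine, and consists of finitely many linear pieces with rational coefficients. Examples are $\mathrm{ReLU}(y)=\max(0,y)$ and the saturated linear function $\pi$ of [M]. In [M] the output gate applies $\gamma$ before a final comparison; for monotone $\gamma$ this yields the same boolean functions. Constants in asymptotic notation may depend on $G$ and $\gamma$.

**Definition 1.2** *The bit-length of a rational number is the larger of the bit-lengths of its numerator and denominator. We write $\mathrm{bits}(G,n)$ for the least $L$ such that every boolean function computed by $G_n$ with real parameters is also computed by $G_n$ with rational parameters of bit-length at most $L$. The excess $\beta$ of $G$ is the sum of (fan-out $-\,1$) over its hidden gates.*

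The excess equals the number of edges of $G$ outside a spanning tree, that is, the cycle rank of the underlying undirected graph.

**Definition 1.3** *A hidden gate is terminal if $o$ is its only successor. An architecture is of type A if all gates are reading and at least two hidden gates are terminal. It is of type B if its hidden gates form layers of at least five gates each, exactly the first layer is reading, and the edges lead from each hidden gate to all gates of the next layer (from the last layer, to $o$).*

## 2 An Upper Bound for Nets with Arbitrary Fan-out

**Theorem 2.1** *Every architecture $G$ of excess $\beta$ satisfies $\mathrm{bits}(G,n)=O(n^{\beta+1}\log n)$.*

**Remark 2.2** The proof also applies to a graph with several output gates. It preserves the boolean functions of all of them, and $\beta$ is then the cycle rank. We use this in Theorem 4.3.

**Proof of Theorem 2.1:** We need the following estimate, in which the exponent of $d$ matters.

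**Lemma 2.3** *Fix $k\ge0$. Let $P_1,\dots,P_m$ be integer polynomials in $k$ variables, of degree at most $d$ and with coefficients of absolute value at most $2^\tau$, where $d,\tau\ge2$. If the maximum of $\min_iP_i$ over $[-1,1]^k$ is positive, then it is at least $2^{-O(d^k(\tau+\log(md)))}$.*

**Proof:** The case $k=0$ is trivial. Otherwise let the maximum be attained at $\mu^\circ$, and number the polynomials so that its value is $P_1(\mu^\circ)$.

For $k\ge2$ we use Theorem 1 of [JPT]. Let a set $T\subseteq\mathbf R^k$ be defined by $m'$ inequalities $f_i\ge0$. Let the $f_i$ and $f$ be integer polynomials of degree at most an even number $d'$, with coefficients bounded by $\Lambda$ in absolute value. The theorem states that the minimum of $f$ on a compact connected component of $T$ is either zero or has absolute value at least
$$\big(2^{4-k/2}\max(\Lambda,\,2k+2m')\,d'^k\big)^{-k2^kd'^k}.$$
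Define $T$ by $1-\mu_j^2\ge0$ and $P_i-P_1\ge0$ for all $j$ and $i$. On $T$ we have $P_1=\min_iP_i$, so $f=-P_1$ attains its minimum at $\mu^\circ$. The claim follows.

For $k=1$, either $P_1$ is constant, or $\mu^\circ$ is a root of a nonzero polynomial among $1-\mu^2$, $P_1'$ and the $P_i-P_1$. Now apply Liouville's inequality [W, Section 3.5]: if two nonzero integer polynomials have degree at most $d$ and coefficient vectors of $\ell_1$-norm at most $\Lambda$, then at a root of one of them the other is zero or has absolute value at least $\Lambda^{-2d}$. ∎

Fix real parameters for $G_n$. Raise the bias of the output gate slightly, and then perturb the hidden biases in topological order. This preserves the boolean function, and ensures that on boolean inputs $I_o$ is never zero and no hidden $I_g$ is a breakpoint of $\gamma$.

Delete the edges of weight zero and choose a spanning forest of what remains. As in [M], give each gate a scale $\sigma_g>0$, chosen so that
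$$\lambda_{gh}:=c_{gh}\sigma_h/\sigma_g$$
equals $\pm1$ on the edges of the forest. Let $\lambda_1,\dots,\lambda_k$ be the values on the other edges, so that $k\le\beta$. Put $\mu_j=\lambda_j$ if $|\lambda_j|\le1$, and $\mu_j=1/\lambda_j$ otherwise. We keep these choices and the signs on the forest fixed. Our unknowns are $\mu$ and the vector $\xi$ of the $O(n)$ numbers $\sigma_h$, $\sigma_hb_h$, $\sigma_hw_{hj}$.

Suppose that on input $x$ the given net uses the piece $y\mapsto\alpha_gy+\alpha_g'$ at gate $g$. The scaled gate inputs $J_h=\sigma_hI_h$ then satisfy
$$J_h=\sigma_hb_h+\sum_j\sigma_hw_{hj}x_j+\sum_{g\to h}\lambda_{gh}(\alpha_gJ_g+\alpha_g'\sigma_g).$$
By induction, $J_h$ is a linear form in $\xi$ whose coefficients are multilinear in $\lambda_1,\dots,\lambda_k$.

We require that all $\sigma_g$ are positive. For every $x\in\{0,1\}^n$ we also require that $J_o$ has its given sign, and that each hidden $J_g$ lies strictly between $\sigma_gt$ and $\sigma_gt'$, where $t,t'$ are the ends of its given piece (infinite ends are omitted). Multiply these inequalities by $\prod_j\mu_j^2$ and by a fixed common denominator. The result is a system
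$$A(\mu)\,\xi>0 \tag{1}$$
with $O(2^n)$ rows and $O(n)$ columns. The entries of $A$ are integer polynomials of bounded degree with bounded coefficients. Every solution has $\mu_j\ne0$ and $\sigma_g>0$, and undoing the scaling turns it into parameters for the same boolean function.

The given parameters provide a solution with $\mu=\mu^*\in[-1,1]^k$. So the polyhedron $A(\mu^*)\xi\ge\mathbf 1$ is nonempty. Keep a maximal independent set of columns and set the other coordinates of $\xi$ to zero. The resulting polyhedron has a vertex, which is determined by a nonsingular square submatrix $A'(\mu^*)$. Put
$$\xi(\mu)=\mathrm{sign}(\det A'(\mu^*))\cdot\mathrm{adj}(A'(\mu))\,\mathbf 1,$$
padded with zeros. The entries of $\xi(\mu)$ and of $A(\mu)\xi(\mu)$ are integer polynomials of degree $O(n)$ with coefficients of size $2^{O(n\log n)}$. All entries of $A(\mu)\xi(\mu)$ are positive at $\mu^*$.

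By Lemma 2.3 there is a point $\mu^\circ\in[-1,1]^k$ at which all of them are at least $2^{-O(n^{k+1}\log n)}$. Round $\mu^\circ$ and $\xi(\mu^\circ)$ separately to multiples of $2^{-L}$. This changes each row of (1) by at most $2^{O(n\log n)-L}$. For a suitable $L=O(n^{k+1}\log n)$ we therefore still have a solution. Each parameter of the net is obtained from at most three of its coordinates by multiplication and division, and so has bit-length $O(L)$. ∎

## 3 A Matching Lower Bound

The lower bound uses very little about the net that is to have short weights. An *$(r,H)$-representation* of $F:\{0,1\}^n\to\{0,1\}$ consists of vectors $w_1',\dots,w_n'\in\mathbf R^r$ and $H$ affine functions on $\mathbf R^r$, such that $F(x)$ is determined by the signs of these functions at $\sum_jx_jw_j'$.

**Theorem 3.1** *Let $G$ be an architecture of type A or B with excess $\beta$ and $r$ reading gates, and let $H$ be a constant. Then there are boolean functions $F_n$, computed by $G_n$, such that in every $(r,H)$-representation of $F_n$ with rational vectors, some coordinate of some vector has bit-length $\Omega(n^{\beta+1}\log n)$. The functions and the implied constant may depend on $H$.*

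**Remark 3.2** Every net of fixed size with piecewise linear gates, at most $r$ of them reading, gives an $(r,H)$-representation with constant $H$. Take for $w_j'$ the weights that leave input $x_j$, and list the comparisons made by each gate for each choice of pieces at the earlier gates. So Theorem 3.1 applies to $G_n$ itself. It also applies to any fixed enlargement of $G_n$ without further reading gates, even if all biases and internal weights may be arbitrary reals.

**Proof of Theorem 3.1:** Lemmas 3.4 to 3.6 find $\beta$ quantities that can be adjusted independently and that occur as coefficients in linear relations between normals of facets. Lemma 3.7 forces any other representation to respect prescribed linear relations between input weights, facet by facet. We then combine these facts to make the other representation multiply $\Omega(n)$ times by each of $\beta$ numbers.

We first simplify the activation function. At a breakpoint $t$ of $\gamma$ the two slopes differ, and one of them, say $\alpha$, is nonzero. Hence for a suitable sign and all small $|y|$,
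$$\gamma(t\pm y)=\gamma(t)\pm\alpha\rho(y),\qquad\text{where}\quad\rho(y)=y-\theta y^-,\quad y^-=\min(y,0),$$
and $\theta\ne0$ is rational. The function $\rho$ is positively homogeneous. On finitely many inputs a $\rho$-gate can therefore be replaced by a $\gamma$-gate, by changing the adjacent weights and biases. So it suffices to compute $F_n$ with the activation function $\rho$.

Let $\omega$ denote the internal weights and the biases. Replace the sums $\sum_jw_{hj}x_j$ at the reading gates by the coordinates of a free vector $z\in\mathbf R^r$, and put
$$S=\{z: I_o(z)\ge0\}.$$
For any vectors $w_j\in\mathbf R^r$, the net can test whether $\sum_jx_jw_j\in S$. A nonzero linear form $a$ is the *normal of a facet* of $S$ if $S$ agrees with $\{z:a(z-z^*)\ge0\}$ near some point $z^*$.

Let $\bar I_g(z)$ be the input of gate $g$ when $\rho$ is replaced by the identity. This is an affine function, and we write $u_g$ for its linear part. Let $T_{gh}$ be the sum, over all directed paths from $g$ to $h$, of the product of the weights on the path, with $T_{gg}=1$. Put $T_g=T_{go}$. This is a nonzero polynomial in the internal weights. For hidden gates $g,h$ put
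$$\tau_{gh}=T_{gh}T_h/T_g,\qquad \nu_{gh}=1-\theta\tau_{gh}.$$

**Definition 3.3** *The assignment $\omega$ is neighborly if for any two distinct hidden gates $g,h$ the forms $u_g,u_h,u_o$ are linearly independent, and there is a point at which $\bar I_g=\bar I_h=\bar I_o=0$ while $\bar I_k>0$ for all other hidden gates $k$.*

**Lemma 3.4** *For an architecture of type A or B, the neighborly assignments form a nonempty open set.*

**Proof:** The set is open because a solution of three independent affine equations can be moved continuously with their coefficients. For type A the map $z\mapsto(\bar I_g(z))_g$ is an affine bijection, so every assignment is neighborly.

For type B assign distinct reals $t_g$ to the hidden gates. For a polynomial $P$ of degree at most 4, feed $z_g=P(t_g)$ to the gates of the first layer, and give all hidden gates the bias zero. Every linear form in $P$ is a combination of the values of $P$ at any five points. So we can choose the weights, layer by layer, such that $\bar I_h=P(t_h)$ for every hidden gate $h$, and $\bar I_o$ is the coefficient of $t^4$ in $P$ minus 1. This coefficient, $P(t_g)$ and $P(t_h)$ are independent linear forms in $P$. The required point is given by $P(t)=(t-t_g)^2(t-t_h)^2$. ∎

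**Lemma 3.5** *Let $\omega$ be neighborly, with all $T_g\ne0$. Then $S$ has facets with normals*
$$a_0=u_o,\qquad a_g=u_o-\theta T_gu_g\quad(g\text{ hidden}).$$
*For each pair of distinct hidden gates, ordered so that there is no path from $h$ to $g$, it also has a facet with normal*
$$a_{gh}=a_h+\nu_{gh}(a_g-a_0). \tag{2}$$
*The forms $a_0,a_g,a_h$ are independent, and all these normals together span the dual of $\mathbf R^r$.*

**Proof:** At the point from Definition 3.3 we have $I_k=\bar I_k$ for all gates. Nearby, only $g$ and $h$ can deviate from the identity. Hence
$$I_g=\bar I_g,\qquad I_h=\bar I_h-\theta T_{gh}I_g^-,\qquad I_o=\bar I_o-\theta T_gI_g^--\theta T_hI_h^-.$$
The triple $(\bar I_g,\bar I_h,\bar I_o)$ takes all values near zero. These equations are triangular, so the same holds for $(I_g,I_h,I_o)$. Thus each of the four patterns of strict signs of $I_g,I_h$ occurs at a point with $I_o=0$. Near these four points $I_o$ is affine, with linear parts $a_0$, $a_g$, $a_h$ and
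$$u_o-\theta T_gu_g-\theta T_h(u_h-\theta T_{gh}u_g)=a_h+\nu_{gh}(a_g-a_0).$$
Since $u_o,u_g,u_h$ are independent, these four forms are nonzero and the first three are independent. The normals span every $u_g$, and the $u_g$ of the reading gates form a unitriangular basis. ∎

**Lemma 3.6** *For an architecture of type A or B there are a rational neighborly assignment $\omega^0$ with all $T_g\ne0$, and hidden gates $g_j,h_j,k_j$ for $j=1,\dots,\beta$, such that:*

*a) $g_j\ne h_j$, there is no path from $h_j$ to $g_j$, and the functions $\nu_j:=\nu_{g_jh_j}$ have independent differentials at $\omega^0$;*

*b) $k_j\ne h_j$, there is no path from $k_j$ to $h_j$, and $\nu_{h_jk_j}(\omega^0)\ne0$.*

**Proof:** Consider the internal weights for which the outgoing weights of each hidden gate sum to 1. They form an affine space of dimension $\beta$. On this space all $T_g$ equal 1. So the matrix $(\tau_{gh})$ equals $(\mathrm{Id}-C)^{-1}$, where $C$ is the matrix of weights between hidden gates. It determines $C$ smoothly, and $C$ determines the weights into $o$. Hence the Jacobian of the $\tau_{gh}$ has rank at least $\beta$ there, and some $\beta\times\beta$ minor is a nonzero rational function of $\omega$.

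Let $(g_j,h_j)$ be the pairs in this minor. Each $\tau_{g_jh_j}$ is nonconstant, so there is a path of positive length from $g_j$ to $h_j$, and hence none in the other direction.

For b), fix two terminal gates. If $h_j$ is one of them, let $k_j$ be the other; then $\nu_{h_jk_j}=1$. Otherwise take any path from $h_j$ to $o$. It avoids one of the two terminal gates, which we take as $k_j$. The monomial of this path occurs in $T_{h_j}$ but not in $T_{h_jk_j}T_{k_j}$. So $\nu_{h_jk_j}$ is not identically zero.

Finally, the open set of Lemma 3.4 contains a rational point at which these finitely many nonzero rational functions, and all $T_g$, are defined and nonzero. ∎

The next lemma deals with the fact that another representation need not resemble ours. It may use several hyperplanes for one facet, and different weights for inputs to which we give equal weights.

Let $V$ be a finite list of vectors; entries in different positions count as different members. A *$Q$-sum* is a sum of distinct members of $V$, plus at most $Q$ further terms $\pm v$ with $v\in V$. Given a map $v\mapsto v'$, we write $\Sigma'$ for the result of replacing each $v$ by $v'$ in the $Q$-sum $\Sigma$.

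**Lemma 3.7** *For all positive integers $N,H,Q$ and all $\eta>0$ there are constants $\delta>0$ and $K$ with the following property. Let $S\subseteq\mathbf R^r$ have $N$ facets with normals $a_i$. Let $V$ be a list of vectors in $\mathbf R^r$ that contains for each $i$ a member $e_i$ with $a_i(e_i)=1$.*

*Then there is a boolean function $F$ of at most $K|V|$ variables, of the form "$\sum_jx_jw_j\in S$", such that for every $(r,H)$-representation of $F$ there are linear forms $a_i'$, and a map $v\mapsto v'$ from $V$ to the vectors of the representation, with $a_i'(e_i')=1$ and*
$$|a_i(\Sigma)|\le\delta\ \Longrightarrow\ |a_i'(\Sigma')|\le\eta\qquad\text{for all $i$ and all $Q$-sums $\Sigma$.} \tag{3}$$

**Proof:** Put $\eta_0=\eta/(2Q+1)$. Choose an integer $k$ with $\sqrt k>H\lceil1/\eta_0\rceil$, and put $M=NH^2k+1$ and $\delta=1/(4M)$.

The variables of $F$ are $N$ selectors and $M$ identical blocks. For each $v\in V$ a block contains one main variable with label $v$, $Q$ spare variables with label $v$, and $Q$ spare variables with label $-v$. The weight vector of such a variable is $\zeta$ times its label. Selector $i$ has the weight vector $z_i^*-\zeta e_i/2$, where $z_i^*$ is the point that belongs to facet $i$. Choose $\zeta>0$ small enough that the following holds: if $i$ is the only selector that is on, then $F=1$ exactly when $a_i$ is at least $1/2$ on the sum of the labels of the block variables that are on.

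Fix an $(r,H)$-representation and a facet $i$. A *tie* is a set of variables within one block whose labels have a sum on which $|a_i|\le\delta$. Let $\ell$ be one of the $H$ affine functions. For a set $t$ of variables, let $\ell[t]$ be the change of $\ell$ when these variables are switched on. For a block $B$ put
$$U_B(\ell)=\big|\ell[\text{main variable of $e_i$ in $B$}]\big|,\qquad E_B(\ell)=\max\{|\ell[t]|: t\text{ a tie in }B\}.$$

*Claim. For each block $B$ there is an $\ell_B$ with $U_B(\ell_B)>0$ such that fewer than $Hk$ blocks $B'\ne B$ satisfy $E_{B'}(\ell_B)>\eta_0U_B(\ell_B)$.*

Suppose not. Then for each $\ell$ with $U_B(\ell)>0$ we can pick $k$ ties with $|\ell[t]|>\eta_0U_B(\ell)$, in such a way that all picked ties lie in different blocks other than $B$. Form a random input $x$ by switching on selector $i$, and each picked tie independently with probability $1/2$. Let $x^+$ be $x$ with the main variable of $e_i$ in $B$ switched on as well.

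Since $M\delta=1/4$, we always have $F(x)=0$ and $F(x^+)=1$. So some $\ell$ has different signs at $x$ and $x^+$. Then $U_B(\ell)>0$, and the value of $\ell$ at $x$ lies in a fixed closed interval of length $U_B(\ell)$.

We use Erdős' form of the Littlewood–Offord lemma [E]: a random subset sum of $k$ reals of absolute value greater than $\Delta$ lies in a given closed interval of length $\Delta$ with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le1/\sqrt k$. Apply it to the $k$ ties picked for $\ell$, after conditioning on the others. It shows that $\ell$ has different signs at $x$ and $x^+$ with probability at most $\lceil1/\eta_0\rceil/\sqrt k<1/H$. Summing over $\ell$ gives a contradiction, which proves the claim.

Call $B$ *bad* if $E_B(\ell_B)>\eta_0U_B(\ell_B)$. Among the blocks with $\ell_B=\ell$, let $B_0$ minimize $U_B(\ell)$. Every bad block in this class satisfies $E_B(\ell)>\eta_0U_{B_0}(\ell)$. By the claim for $B_0$, the class contains at most $Hk$ bad blocks. So at most $H^2k$ blocks are bad for facet $i$, and some block $B$ is bad for no facet.

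Let $v'$ be the vector that the representation gives to the main variable of $v$ in this block. For facet $i$, let $a_i'$ be the linear part of $\ell_B$, scaled so that $a_i'(e_i')=1$. Then $|a_i'|\le\eta_0$ on every tie of $B$. Two variables with opposite labels form a tie. So the value of $a_i'$ on a spare variable with label $\pm v$ is within $2\eta_0$ of $\pm a_i'(v')$. A $Q$-sum with $|a_i(\Sigma)|\le\delta$ is realized by a tie that consists of main variables and at most $Q$ spare variables. Hence $|a_i'(\Sigma')|\le(2Q+1)\eta_0=\eta$. ∎

We now complete the *proof of Theorem 3.1*.

*The constants.* Take $\omega^0$ from Lemma 3.6, and let $\mathbf a^0=(a_i^0)_i$ be its tuple of normals from Lemma 3.5. Choose a positive integer $D$ such that all $Da_i^0$ have integer coefficients and $\nu_j(\omega^0)=p_j/D$ with integers $p_j$. Let $f_1,\dots,f_r$ be $D$ times the unit vectors of $\mathbf R^r$.

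Fix $j$ and write $g,h,k$ for $g_j,h_j,k_j$. By (2) and Lemma 3.6, each of the triples $a_0^0,a_g^0,a_{gh}^0$ and $a_0^0,a_k^0,a_{hk}^0$ is independent. Extend each triple to a basis by further normals. For any tuple $\mathbf a$ of linear forms close to $\mathbf a^0$, the forms with the same indices still constitute two bases, with uniformly bounded inverse matrices.

Let $\varphi_j(\mathbf a)$ be the vector on which $a_0$ is 1 and the other forms of the first basis vanish. Define $\psi_j(\mathbf a)$ in the same way from the second basis. If $\mathbf a$ is the tuple of normals of an assignment $\omega$ near $\omega^0$, then (2) gives
$$a_{h_j}(\varphi_j(\mathbf a))=\nu_j(\omega),\qquad a_{h_j}(\psi_j(\mathbf a))=1. \tag{4}$$

Choose an integer $Q\ge2$ larger than all $2D+|p_j|$ and all $|a_i^0(f_l)|$. Let $\eta>0$ be small in terms of the data fixed so far. Constants in $O(\eta)$ below depend only on these data. Let $\delta$ and $K$ be given by Lemma 3.7.

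*The function.* Let $m$ be large. Alon and Vũ [AV] proved that the largest possible absolute value of an entry in the inverse of an invertible $m\times m$ matrix over $\{0,1\}$ is $m^{(1/2+o(1))m}$. So there is such a matrix $A$ for which some row of $A^{-1}$, say the first, has $\ell_1$-norm $R_0\ge m^{m/3}$. Let $b\in\{-1,1\}^m$ match the signs of this row, and put $y=A^{-1}b$. Then $y_1=R_0$. Define
$$R_j=R_{j-1}^{\,m},\qquad\varepsilon_j=1/R_{j-1}\qquad(j=1,\dots,\beta).$$
We call the following $O(m)$ named numbers *registers*: $1$, the numbers $y_1,\dots,y_m$, and the powers $R_{j-1}^{\,t}$ for $1\le j\le\beta$ and $2\le t\le m$. Here $R_0$ is the register $y_1$, and $R_j$ is the register $R_{j-1}^{\,m}$.

By Lemma 3.6 a) and the implicit function theorem there are assignments $\omega$, which tend to $\omega^0$ as $m$ grows, with
$$\nu_j(\omega)=p_j/D+\varepsilon_j\qquad(j=1,\dots,\beta).$$
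Let $S$ and $\mathbf a$ be the set and the normals that belong to $\omega$, and abbreviate $\varphi_j=\varphi_j(\mathbf a)$ and $\psi_j=\psi_j(\mathbf a)$. For large $m$ we have $|a_i(f_l)-a_i^0(f_l)|\le\delta$ for all $i,l$.

Choose vectors $e_i$ with $a_i(e_i)=1$. Let $V$ consist of the $e_i$, the $f_l$, and the vectors $Xe_0$, $X\varphi_j$, $X\psi_j$ for all registers $X$ and all $j$, where $1\cdot e_0$ is the member $e_0$. Lemma 3.7 gives a function of $O(m)$ variables that our net computes. With a suitable $m=\Theta(n)$ and some dummy variables, this is $F_n$.

Consider any $(r,H)$-representation of $F_n$ whose vectors have rational coordinates of bit-length at most $L$. Take $v\mapsto v'$ and $\mathbf a'=(a_i')_i$ from Lemma 3.7.

*Step 1: the normals are nearly the same.* Apply (3) to $f_l-a_i^0(f_l)e_i$. This gives $|a_i'(f_l')-a_i^0(f_l)|\le\eta$. The matrix $(a_i^0(f_l))$ has rank $r$, so for small $\eta$ the vectors $f_1',\dots,f_r'$ are a basis of $\mathbf R^r$. Change coordinates in the representation so that $f_l'=f_l$. Then all coefficients of $\mathbf a'$ are within $\eta$ of those of $\mathbf a^0$. In particular $\varphi_j'=\varphi_j(\mathbf a')$ and $\psi_j'=\psi_j(\mathbf a')$ are defined, and $a_{h_j}'(\psi_j')=1+O(\eta)$.

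*Step 2: the representation has to multiply.* For each register $X$ and each $j$ put
$$X'=a_0'\big((Xe_0)'\big),\qquad \varepsilon_j'=\frac{a_{h_j}'(\varphi_j')}{a_{h_j}'(\psi_j')}-\frac{p_j}{D}.$$
Then $1'=1$. We claim that for all registers $X,Y$,
$$Y=\varepsilon_jX\ \Longrightarrow\ |Y'-\varepsilon_j'X'|\le1/4. \tag{5}$$

The form $a_0$ vanishes on $X\varphi_j-Xe_0$, and the other forms of the first basis vanish on $X\varphi_j$. By (3), each of the corresponding primed forms has absolute value at most $\eta$ on $(X\varphi_j)'-X'\varphi_j'$. The same argument applies to the second basis. Thus
$$(X\varphi_j)'=X'\varphi_j'+O(\eta),\qquad (X\psi_j)'=X'\psi_j'+O(\eta),$$
with error bounds that do not depend on the size of $X$. If $Y=\varepsilon_jX$, then by (4) the form $a_{h_j}$ vanishes on the $Q$-sum
$$D\cdot(X\varphi_j)-p_j\cdot(X\psi_j)-D\cdot(Y\psi_j).$$
Applying (3) to this sum gives $D\,a_{h_j}'(\psi_j')\,(\varepsilon_j'X'-Y')=O(\eta)$. This proves (5) for small $\eta$.

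*Step 3: the registers grow.* Each equation of the system $Ay=b$ says that $a_0$ vanishes on a $Q$-sum of the vectors $y_le_0$ and $e_0$. So $Ay'$ differs from $b$ by at most $\eta$ in each coordinate. By the choice of $b$,
$$R_0'=y_1'\ge(1-\eta)R_0.$$

Suppose that $|R_{j-1}'|\ge4$. Since $1=\varepsilon_jR_{j-1}$, (5) gives $0<|\varepsilon_j'|\le\frac54|R_{j-1}'|^{-1}$. The registers $X_t=R_{j-1}^{\,t}$, $0\le t\le m$, satisfy $X_t=\varepsilon_jX_{t+1}$. If $|X_t'|\ge1$, then (5) yields
$$|X_{t+1}'|\ge\frac{|X_t'|-1/4}{|\varepsilon_j'|}\ge\frac35\,|R_{j-1}'|\,|X_t'|\ge|R_{j-1}'|^{1/2}\,|X_t'|.$$
Starting from $X_0'=1$ we obtain $|R_j'|\ge|R_{j-1}'|^{m/2}$. By induction on $j$,
$$\log|R_\beta'|\ge(m/2)^\beta\log R_0'=\Omega(m^{\beta+1}\log m).$$

*Step 4: the weights are long.* The coefficients of $a_0'$ are bounded. So the vector $(R_\beta e_0)'$ has a coordinate of size $\Omega(|R_\beta'|)$ with respect to the basis $f_1',\dots,f_r'$. This coordinate is unaffected by the change made in Step 1. By Cramer's rule it is a quotient of two $r\times r$ determinants of the original rational vectors, and so is at most $r!\,2^{(r+r^2)L}$ in absolute value. Therefore $L=\Omega(n^{\beta+1}\log n)$. ∎

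## 4 The Exact Bit-Length for Standard Architectures

**Theorem 4.1** *If $G$ is of type A or B and has excess $\beta$, then $\mathrm{bits}(G,n)=\Theta(n^{\beta+1}\log n)$. For the fully connected layered net with fixed hidden widths $n_1,\dots,n_d\ge5$, the exponent of $n$ is*
$$1+\sum_{l=1}^{d-1}n_l(n_{l+1}-1).$$

**Proof:** Combine Theorem 2.1, Theorem 3.1 and Remark 3.2. In the layered net a gate in layer $l<d$ has fan-out $n_{l+1}$, and a gate in layer $d$ has fan-out 1. ∎

**Remark 4.2** Let each of $\beta$ gates feed the same two terminal gates, and let all gates be reading. This architecture is of type A, with depth 3, fan-out 2 and excess $\beta$. It has $w=O(n)$ parameters, and $\beta$ is arbitrary. So the hypothesis "fan-out at most 1" in Theorem 2.1 of [M] cannot be relaxed to "fan-out at most 2", even for depth 3 and even if the bound on the bit-length is replaced by an arbitrary polynomial in $w$.

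The lower bound also constrains real weights. Suppose that $G_n$ computes $F_n$ with real parameters of absolute value at most $W$, where $W\ge2$, and that $|I_o|\ge1/W$ on all boolean inputs. Changing each parameter by at most $\Delta\le1$ changes $I_o$ by at most $(nW)^{O(1)}\Delta$. So the parameters can be rounded to $O(\log(nW))$ bits. Hence $\log W=\Omega(n^{\beta+1}\log n)$.

**Theorem 4.3** *Let $\gamma=\mathrm{ReLU}$ and fix $s\ge3$. Consider nets with $s$ gates, including the output gate, and arbitrary acyclic wiring. The bit-length that is necessary and sufficient for such nets to compute all boolean functions of $n$ variables that they compute with real parameters is*
$$\Theta\big(n^{(s-1)(s-2)/2}\log n\big).$$

**Proof:** For the lower bound, take the complete acyclic graph on $s$ reading gates and delete the edge between the last two hidden gates. This architecture is of type A and has excess $\binom{s-1}{2}-1$. By Remark 3.2, Theorem 3.1 applies to all ReLU nets with $s$ gates, with a common value of $H$.

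For the upper bound, let $h$ be the last hidden gate in a topological order. Write $I_o=J+c\,\mathrm{ReLU}(I_h)$ and $\tilde J=J+cI_h$. Both $J$ and $\tilde J$ are affine in the inputs and in the outputs of the first $s-2$ gates. We have $I_o=\max(J,\tilde J)$ if $c\ge0$, and $I_o=\min(J,\tilde J)$ otherwise. So the net computes the OR or the AND of the tests $J\ge0$ and $\tilde J\ge0$.

Regard these two tests as output gates. They are not joined by an edge, so the resulting graph has cycle rank at most $\binom{s-1}{2}-1$. By Remark 2.2 both tests can be preserved with parameters of the claimed bit-length. Finally, rebuild a net with $s$ gates from
$$\max(J,\tilde J)=J+\mathrm{ReLU}(\tilde J-J)\qquad\text{or}\qquad\min(J,\tilde J)=J-\mathrm{ReLU}(J-\tilde J).$$
This increases the bit-length by at most a constant factor. ∎

**Remark 4.4** Some hypothesis on the architecture is needed in Theorem 4.1. The complete acyclic graph on three gates has excess 1 and only one terminal gate, and for ReLU it needs only $\Theta(n\log n)$ bits by Theorem 4.3. We have not determined the exponent for all architectures with one terminal gate, nor for layered nets with a hidden layer of fewer than five gates. We have also not estimated how the constants depend on the number of gates.
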